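\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ui}{{\underline{i}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\pfpart}[1]{\par\smallskip\noindent Part #1.\ }

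\title{The Dimension-Free Rate of the Bai--Pollicott Algorithm\\ for Positive Matrices with Bounded Entry Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bai--Pollicott algorithm for the top Lyapunov exponent of i.i.d.\ products of matrices with entries in $[1,K]$. We prove that its $n$-th estimate has error at most $(C/n)^{n/2}$ for $n\ge C$, where $C$ depends on $K$ but not on the dimension or the number of matrices. Up to the value of $C$, no estimator based on the eigenvalues of products of length at most $n$ has a better worst-case error once the dimension exceeds $n$. The upper bound extends to Markov chains on general state spaces, with $C$ depending also on the $L^2$ norm, the trace and the spectral gap of the transition density. If the density is only in $L^s$ for every $s<2$, the algorithm can converge super-exponentially to a wrong value.
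\end{abstract}

\section{Introduction}
\subsection{Background}

The top Lyapunov exponent of a stationary sequence $M_{i_1},M_{i_2},\dots$ of $d\times d$ matrices is
\[
\gamma=\lim_{n\to\infty}\frac1n\mE\bigl[\log\|M_{i_n}\cdots M_{i_1}\|\bigr].
\]
For i.i.d.\ products of finitely many positive matrices, Bai \cite{Bai} and Pollicott \cite{Pollicott} used Ruelle's dynamical determinants \cite{Ruelle} to build estimates $\gamma^{(n)}$ from the products of length at most $n$. Wang and Steinsaltz \cite{WS} repaired the argument for $d\ge3$ and extended it to finite Markov chains, in a form that uses only the eigenvalues of those products. For each fixed system the error satisfies
\begin{equation}\label{eq:old}
|\gamma^{(n)}-\gamma|=O\bigl(r^{n^{1+1/(d-1)}}\bigr)\qquad\text{for some }0<r<1.
\end{equation}

The exponent in \eqref{eq:old} comes from the eigenvalue decay of transfer operators on holomorphic functions of $d-1$ variables. Fried \cite{Fried} identified this decay and showed that it can be attained, and Bandtlow and Jenkinson \cite{BJ1} gave explicit constants, which depend on the dimension. Jurga and Morris \cite{JM} made \eqref{eq:old} effective for i.i.d.\ products with $d=2$. Morris \cite{Morris} treated matrix pressures of dominated tuples, and Piraino \cite{Piraino} obtained rates $n^{-cn}$ for very regular dominated cocycles that are not locally constant. These results all concern a fixed dimension, and they leave three questions.
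\begin{itemize}
\item Since $n^{1+1/(d-1)}\le 2n$ for all $n\le2^{d-1}$, the super-exponential gain in \eqref{eq:old} is invisible for large matrices. Does any such gain hold uniformly in $d$?
\item Could a different formula extract much more accuracy from the same eigenvalues?
\item Does the algorithm work for chains with countably or uncountably many states? This is asked in \cite[Remark 5.6]{WS}.
\end{itemize}
We address all three, for matrices whose entries have bounded ratios.

Our main tool is a change of norm on Bergman space, after which the Hilbert--Schmidt norm of the transfer operator is bounded independently of $d$. It combines Bargmann's Gaussian estimate \cite{Bargmann} with a covering argument, and is modelled on Pietsch's domination of $2$-summing operators by measures \cite{Pietsch}. Transfer operators in infinitely many holomorphic variables were studied earlier by Mayer \cite{Mayer} and by Hilgert and Rilke \cite{HR}. The latter use Hilbert--Schmidt operators and general alphabets, for affine maps acting on Fock space. Projective maps have poles and do not act on a space of entire functions, so we need a local construction.

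\subsection{Basic definitions and structure of the paper}

Let $(I,q)$ be a probability space with a countably generated $\sigma$-algebra. Let $p:I\times I\to[0,\infty)$ be measurable, with $\int p(i,j)\,q(\mathrm{d}j)=\int p(j,i)\,q(\mathrm{d}j)=1$ for all $i$. The indices $i_1,i_2,\dots$ form the stationary Markov chain with law $q$ and transition kernel $p(i,j)\,q(\mathrm{d}j)$. For countable $I$ the transition matrix is $p_{ij}=p(i,j)q_j$. We write $P$ for the transition operator on $L^2(q)$ and $\Pi$ for the orthogonal projection onto the constants. A \emph{system} is such a chain together with a measurable family $(M_i)_{i\in I}$ of positive $d\times d$ matrices, $d\ge2$. They need not be invertible.

\begin{defn}\label{defn:K}
Let $K>1$ and $\theta=1-1/K$. A system is \emph{$K$-bounded} if every entry of every $M_i$ lies in $[1,K]$, and
\[
\|p\|_{L^2(q\otimes q)}\le K,\qquad \int p(i,i)\,q(\mathrm{d}i)\le K,\qquad \|P-\Pi\|\le\theta .
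\]
\end{defn}

The three conditions on the chain hold whenever $1/K\le p\le K$. (For the last, $P=K^{-1}\Pi+\theta\widetilde P$ with $\widetilde P$ a Markov operator preserving $q$.) In particular they hold for every i.i.d.\ sequence. Every system in \cite{WS} is $K$-bounded for some $K$, after its matrices are multiplied by a common constant.

For $\ui=(i_1,\dots,i_n)$ put $S_\ui=M_{i_n}\cdots M_{i_1}$. Let $\lambda_\ui$ be its Perron eigenvalue and $\lambda_{\ui,2},\dots,\lambda_{\ui,d}$ the others, and set
\[
p^*_\ui=p(i_1,i_2)\cdots p(i_n,i_1),\qquad
\Delta_\ui=\prod_{j=2}^d\Bigl(1-\frac{\lambda_{\ui,j}}{\lambda_\ui}\Bigr),\qquad
T_n(t)=\int_{I^n}\frac{p^*_\ui\,\lambda_\ui^t}{\Delta_\ui}\diff q^{n}.
\]
The determinant, at first a formal power series in $z$, and the Bai--Pollicott estimates are
\begin{equation}\label{eq:alg}
D(z,t)=\exp\Bigl(-\sum_{n\ge1}\frac{T_n(t)}{n}z^n\Bigr)=\sum_{n\ge0}a_n(t)z^n,
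\qquad
\gamma^{(n)}=\frac{\sum_{m=1}^n a_m'(0)}{\sum_{m=1}^n m\,a_m(0)}.
\end{equation}
For finite $I$ this is the algorithm of \cite[Theorem 5.4]{WS}. Multiplying all the matrices by $c>0$ multiplies $a_n(t)$ by $c^{nt}$, and so adds $\log c$ to both $\gamma^{(n)}$ and $\gamma$. We rescale freely.

Sections \ref{sec:proj} and \ref{sec:to} prepare the upper bound, Theorem \ref{thm:upper}: there is $C=C(K)$ such that every $K$-bounded system satisfies
\[
|\gamma^{(n)}-\gamma|\le (C/n)^{n/2}\qquad(n\ge C).
\]
Section \ref{sec:lower} proves the matching lower bound, Theorem \ref{thm:lower}. In each dimension $d>n$ there are two i.i.d.\ $K$-bounded systems on two letters whose products of length at most $n$ have the same spectra, word by word, but whose exponents differ by at least $(c/n)^{n/2}$, with $c=c(K)>0$. Section \ref{sec:count} gives two examples with $d=2$ and countably many states. In the first the density is bounded and the error is $n^{-n/2+o(n)}$ along a subsequence, so \eqref{eq:old} fails. In the second the density lies in $L^s$ for all $s<2$ and $\gamma^{(n)}\to\gamma+\log2$. Section \ref{sec:gauss} proves the lemma behind the change of norm.

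For one fixed finite system, \eqref{eq:old} is eventually smaller than our bound; what is new is the uniformity. Our constant $C$ is effective but very large, and we have not tried to optimize it.

\section{Projective Actions}\label{sec:proj}

The goal of this section is to describe the contraction of positive matrices with constants that do not involve $d$. For $x\in\C^d$ write
\[
\av{x}=\frac1d\sum_{a=1}^d x_a,\qquad \|x\|=\av{|x|^2}^{1/2},
\]
and let $\bone=(1,\dots,1)$. Products and quotients of vectors are taken coordinatewise, and $\osc f=\max f-\min f$ for real $f$. Let $\cP_K$ be the set of matrices with entries in $[1/d,K/d]$. For $A\in\cP_K$ we have
\begin{equation}\label{eq:norms}
\|A\|_\HS\le K,\qquad \max_a|(Ax)_a|\le K\|x\|,
\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The projective action is $\widehat Ax=Ax/\av{Ax}$, on the hyperplane $X=\{x\in\C^d:\av x=1\}$.

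If $A\in\cP_K$ and $u\in X$ is non-negative, then $1\le Au\le K$. The formula $Qf=A(uf)/Au$ defines a stochastic matrix $Q=Q(A,u)$ with $u_b/(Kd)\le Q_{ab}\le Ku_b/d$. The lower bound gives Doeblin's decomposition: for some stochastic matrix $\widetilde Q$,
\begin{equation}\label{eq:doeblin}
Qf=K^{-1}\av{uf}\bone+\theta\,\widetilde Qf,\qquad\text{and hence}\qquad \osc Qf\le\theta\osc f .
\end{equation}

We first construct a complex domain. As with the complex cones of \cite{Rugh} and \cite[Section 2]{WS}, we restrict the arguments of the coordinates. The extra feature we need is a margin of fixed width in the Hilbert norm. Let $\Lambda$ be the compact set of those $x\in X$ whose coordinates have modulus at most $2K$ and lie in a common closed sector with vertex $0$ and opening $\pi/4$. Put
\[
\delta=\frac1{8K^2},\qquad U=\{x\in X:\operatorname{dist}(x,\Lambda)<\delta\}.
\]

\begin{lemma}\label{lm:domain}
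The set $U$ is bounded, connected and open in $X$. For $A\in\cP_K$ and $x\in U$,
\[
\real\av{Ax}\ge\tfrac78,\qquad |\av{Ax}|\le2K,\qquad \widehat Ax\in\Lambda\cap\{Av:\|v\|\le3K\}.
\]
\end{lemma}

\begin{proof}
Each $y\in\Lambda$ is joined within $\Lambda$ by segments to $\real y$ and then to $\bone$. So $\Lambda$ and $U$ are connected.

Let $y\in\Lambda$. Its sector contains $\av y=1$, so it has the form $-\alpha_-\le\arg\le\alpha_+$ with $\alpha_\pm\ge0$ and $\alpha_-+\alpha_+=\pi/4$. Write $y=u(1+\imag f)$ with $u\ge0$ and $-\tan\alpha_-\le f\le\tan\alpha_+$. Then $\av u=1$ and $\av{uf}=0$, so \eqref{eq:doeblin} gives
\[
Ay=(Au)(1+\imag\theta\widetilde Qf).
\]
Since $\arctan'\ge1/2$ on $[0,1]$, we have $\arctan(\theta\tan\alpha)\le(1-\frac1{2K})\alpha$ for $0\le\alpha\le\pi/4$. Thus the coordinates of $Ay$ lie in a sector of opening $\frac\pi4-\frac\pi{8K}$. Their real parts are at least $1$ and their moduli at most $\sqrt2K$.

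If $\|x-y\|<\delta$, then by \eqref{eq:norms} each coordinate of $Ax$ is within $1/(8K)$ of the corresponding coordinate of $Ay$. Its argument moves by at most $\arcsin\frac1{8K}\le\frac{\pi}{16K}$. So the coordinates of $Ax$ lie in a sector of opening $\pi/4$, with real parts at least $7/8$ and moduli at most $7K/4$. This gives the bounds on $\av{Ax}$ and shows that $\widehat Ax\in\Lambda$. Finally $\widehat Ax=Av$ with $v=x/\av{Ax}$, and $\|v\|\le\frac87(2K+\delta)\le3K$.
\end{proof}

\begin{lemma}\label{lm:real}
Let $B_1,\dots,B_n\in\cP_K$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S=B_n\cdots B_1$, with $\lambda_1$ the Perron eigenvalue. Then
\begin{itemize}
\item[(a)] $\Delta=\prod_{j\ge2}(1-\lambda_j/\lambda_1)$ is positive and $|\log\Delta|\le K^3\theta^{n-1}$;
\item[(b)] on positive vectors, the function $x\mapsto\log\bigl(\av{B_n\cdots B_1x}/\av{B_{n-1}\cdots B_1x}\bigr)$ takes values in $[0,\log K]$ and varies by at most $K\theta^{n-1}$.
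\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u_0\in X$ be the positive eigenvector of $S$, and $u_l=\widehat B_lu_{l-1}$. Then $u_0=u_n\le K$. With $Q_l=Q(B_l,u_{l-1})$, the stochastic matrix $Q_n\cdots Q_1$ is conjugate to $S/\lambda_1$ by $\operatorname{diag}(u_0)$. The entries of $Q_1$ lie in $[0,K^2/d]$, so by \eqref{eq:doeblin} each column of $Q_n\cdots Q_1$ has oscillation at most $K^2\theta^{n-1}/d$. Comparing the diagonal with the first row gives $|\tr S/\lambda_1-1|\le K^2\theta^{n-1}$. Applied to $S^m$, this says that the real number $\sigma_m=\sum_{j\ge2}(\lambda_j/\lambda_1)^m$ has modulus at most $K^2\theta^{nm-1}$. Now use $\Delta=\exp(-\sum_{m\ge1}\sigma_m/m)$.

(b) Put $B=B_1^{\mathsf T}\cdots B_{n-1}^{\mathsf T}$ and $f=B_n^{\mathsf T}\bone\in[1,K]^d$. The ratio equals $\av{x\,Bf}/\av{x\,B\bone}$, which is a weighted average of the coordinates of $Bf/B\bone$. That vector is obtained from $f$ by applying $n-1$ matrices of the form $Q(B_l^{\mathsf T},u)$. So it lies in $[1,K]^d$ and has oscillation at most $K\theta^{n-1}$. The logarithm is $1$-Lipschitz on $[1,K]$.
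\end{proof}

\section{Hilbert--Schmidt Bounds for Markovian Transfer Operators}\label{sec:to}

In this section and the next we fix a $K$-bounded system and replace $M_i$ by $A_i=M_i/d\in\cP_K$, so that $1\le\lambda_\ui\le K^n$ for words of length $n$. The letter $C$ denotes positive constants that depend only on $K$.

We use the trace formula of Ruelle \cite{Ruelle}; see \cite[Theorem 5.9]{BJ1} and \cite[Theorem 4.2]{BJ2} for the passage to the Bergman space $\mathcal A^2(U)$ of square-integrable holomorphic functions.

\begin{lemma}\label{lm:ruelle}
Let $U$ be a bounded connected open subset of $\C^{d-1}$, let $w$ be a bounded holomorphic function on $U$, and let $\psi$ map $U$ holomorphically into a compact subset of $U$. Then $\psi$ has a unique fixed point $x_*$, and $f\mapsto w\cdot f\circ\psi$ is a trace-class operator on $\mathcal A^2(U)$ with trace $w(x_*)/\det(\mathrm{Id}-\psi'(x_*))$.
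\end{lemma}

\begin{thm}\label{thm:growth}
For a $K$-bounded system and complex $|t|\le1$, the series $D(\cdot,t)$ defines an entire function with $|D(z,t)|\le\exp(C|z|+C|z|^2)$.
\end{thm}

\begin{proof}
By Definition \ref{defn:K} and Lemma \ref{lm:real}(a), $|T_1(t)|\le C$. So it suffices to show that the regularized determinant (in the sense of Carleman \cite{Carleman21})
\[
D_2(z,t)=\exp\Bigl(-\sum_{n\ge2}\frac{T_n(t)}nz^n\Bigr)
\]
is entire and bounded by $e^{C|z|^2}$. In Parts 1--3 we assume that $I$ is finite, with all $q_i>0$.

\pfpart1 We begin with the operator. With $U$ as in Lemma \ref{lm:domain} and the principal branch of the power, set
\[
(\cC_jf)(x)=\av{A_jx}^tf(\widehat A_jx),\qquad (\cL f)_i=\sum_jp(i,j)q_j\,\cC_jf_j .
\]
These act on $\mathcal A^2(U)$ and on $\mathcal A^2(U)^{\oplus I}$ respectively, and the weights satisfy $|\av{A_jx}^t|\le C$ on $U$. The product $\cC_{i_1}\cdots\cC_{i_n}$ is a weighted composition with $\widehat S_\ui$, whose fixed point is the positive eigenvector $x_*\in X$ of $S_\ui$. The weight at $x_*$ is $\lambda_\ui^t$. The derivative at $x_*$ is the map induced by $S_\ui/\lambda_\ui$ on $\C^d/\C x_*$, so the denominator in Lemma \ref{lm:ruelle} is $\Delta_\ui$ (see also \cite[Lemma 6.1]{WS}). Hence $\cL$ is of trace class and $\tr\cL^n=T_n(t)$.

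\pfpart2 Next we change the norm. Let $\cV=\{x:\av x=0\}$. The orthogonal projection $\pi_\cV$ sends $x\in X$ to $x-\bone$. By Lemma \ref{lm:domain}, the set $F=(2/\delta)(\widehat A_jU-\bone)$ lies in the image of the closed unit ball under $(6K/\delta)\pi_\cV A_j$, a map of Hilbert--Schmidt norm at most $48K^4$.

Apply Lemma \ref{lm:gauss} to $F$ and undo the scaling and translation. This gives a measure of mass at most $C$, supported within distance $\delta/2$ of $\Lambda$ and hence on a compact subset of $U$. Let $\nu_j$ be the sum of this measure and the normalized Lebesgue measure of $U$. Then
\begin{equation}\label{eq:dom}
\nu_j(U)\le C,\qquad \sup_{y\in\widehat A_jU}|f(y)|^2\le\int|f|^2\diff\nu_j\quad\text{for all }f\in\mathcal A^2(U).
\end{equation}
Let $\cH_j$ be $\mathcal A^2(U)$ with the norm of $L^2(\nu_j)$. This norm is equivalent to the usual one. The constants in that equivalence may depend on $d$, but they do not affect eigenvalues.

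\pfpart3 Now we estimate $\cL$. Let $(e_r)$ be an orthonormal basis of $\cH_j$. The sum $\sum_r|e_r(y)|^2$ is the squared norm of evaluation at $y$, so it is at most $1$ on $\widehat A_jU$ by \eqref{eq:dom}. Therefore
\[
\|\cC_j\|^2_{\HS(\cH_j\to\cH_i)}=\int|\av{A_jx}^t|^2\sum_r|e_r(\widehat A_jx)|^2\,\nu_i(\mathrm{d}x)\le C .
\]
Give $\bigoplus_i\cH_i$ the squared norm $\sum_iq_i\|f_i\|_{\cH_i}^2$. Then
\[
\|\cL\|_\HS^2=\sum_{i,j}q_iq_j\,p(i,j)^2\,\|\cC_j\|^2_{\HS(\cH_j\to\cH_i)}\le C .
\]
By Weyl's inequality the eigenvalues $\beta_r$ of $\cL$ satisfy $\sum_r|\beta_r|^2\le C$. By Lidskii's theorem $D_2(z,t)=\prod_r(1-z\beta_r)e^{z\beta_r}$. Since $|(1-w)e^w|\le e^{|w|^2/2}$, we obtain $|D_2(z,t)|\le e^{C|z|^2}$. Only the conditions $A_i\in\cP_K$ and $\|p\|_2\le K$ were used.

\pfpart4 Finally let $I$ be general. Take increasing finite partitions that generate the $\sigma$-algebra, and replace $A_i$ and $p$ by their averages over cells and pairs of cells of positive measure. The two conditions just mentioned persist. By martingale convergence, the averaged matrices converge almost everywhere and the averaged densities converge in $L^2$.

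For $n\ge2$ and $i_{n+1}=i_1$, the trace inequality for products of Hilbert--Schmidt operators gives $\int\prod_l|h_l(i_l,i_{l+1})|\diff q^n\le\prod_l\|h_l\|_2$. So the cyclic densities $p^*_\ui$ converge in $L^1(q^n)$. Also $\lambda_\ui^t/\Delta_\ui$ is a bounded continuous function on $\cP_K^n$. Thus each $T_n(t)$ with $n\ge2$ converges, and so does each Taylor coefficient of $D_2$. Montel's theorem carries the bound to the limit.
\end{proof}

\section{The Traces and the Error of the Algorithm}\label{sec:upper}

It remains to connect the determinant with $\gamma$, and to bound the denominator in \eqref{eq:alg} away from zero uniformly. Both follow from an estimate on the traces.

\begin{lemma}\label{lm:traces}
For a $K$-bounded system and all $n\ge1$,
\[
|T_n(0)-1|+|T_n'(0)/n-\gamma|\le C\theta^{n/2}.
\]
\end{lemma}

\begin{proof}
For $n\le2$ all the terms are bounded, so let $n\ge3$ and $m=\lceil n/2\rceil$. The density $p_l$ of $P^l$ satisfies $\|p_l\|_2\le K$ and $\|p_l-1\|_2=\|(P-\Pi)^l\|_\HS\le K\theta^{l-1}$.

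Let $\mu_n$ be the measure $p^*_\ui\diff q^n$. Its marginal on the last $m$ coordinates $(j_1,\dots,j_m)$ is the stationary law of $m$ consecutive states multiplied by $p_{n-m+1}(j_m,j_1)$. The marginal and the stationary law therefore differ in total variation norm by
\begin{equation}\label{eq:tv}
\iint p_{m-1}(i,j)\,|p_{n-m+1}(j,i)-1|\,q(\mathrm{d}i)q(\mathrm{d}j)\le K^2\theta^{n-m}.
\end{equation}
In particular $|\mu_n(I^n)-1|\le C\theta^{n/2}$. By Lemma \ref{lm:real}(a), $|1/\Delta_\ui-1|\le C\theta^n$. This proves the bound on $T_n(0)$, and shows that $T_n'(0)/n$ is within $C\theta^n$ of $n^{-1}\int\log\lambda_\ui\diff\mu_n$.

Define
\[
\varphi_m(j_1,\dots,j_m)=\log\frac{\av{A_{j_m}\cdots A_{j_1}\bone}}{\av{A_{j_{m-1}}\cdots A_{j_1}\bone}}\in[0,\log K].
\]
The norm of a positive matrix $S$ is comparable to $\av{S\bone}$. Telescoping $\log\av{S_\ui\bone}$ and using Lemma \ref{lm:real}(b), we get
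\begin{equation}\label{eq:gamma}
|\gamma-\mE\varphi_m|\le K\theta^{m-1}.
\end{equation}
With $u_l$ as in the proof of Lemma \ref{lm:real}(a), we have $\log\lambda_\ui=\sum_{l=1}^n\log\av{A_{i_l}u_{l-1}}$. The $n$ terms have the same $\mu_n$-integral, since $\mu_n$ is invariant under cyclic permutations. By Lemma \ref{lm:real}(b), the last term is within $K\theta^{m-1}$ of $\varphi_m$ evaluated on the last $m$ letters. Now combine \eqref{eq:tv} and \eqref{eq:gamma}.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:upper}
For every $K>1$ there is $C=C(K)$ with the following property. For every $K$-bounded system, in any dimension and on any state space, and every $n\ge C$, the estimate $\gamma^{(n)}$ is well defined and
\[
|\gamma^{(n)}-\gamma|\le(C/n)^{n/2}.
\]
\end{thm}

\begin{proof}
Each $a_m(t)$ is entire in $t$. Theorem \ref{thm:growth} and Cauchy's estimates on $|z|=\sqrt m$ and $|t|=1$ give
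\begin{equation}\label{eq:coeff}
|a_m(0)|+|a_m'(0)|\le(C/m)^{m/2}.
\end{equation}
By Lemma \ref{lm:traces}, the functions
\[
\Psi(z)=\exp\Bigl(-\sum_{n\ge1}\frac{T_n(0)-1}nz^n\Bigr),\qquad
\chi(z)=\sum_{n\ge1}\Bigl(\frac{T_n'(0)}n-\gamma\Bigr)z^n
\]
are holomorphic for $|z|<\theta^{-1/2}$, and $\Psi(1)\ge e^{-C}$. From \eqref{eq:alg},
\[
D(z,0)=(1-z)\Psi(z),\qquad \partial_tD(z,0)=-\Psi(z)\bigl(\gamma z+(1-z)\chi(z)\bigr).
\]
It follows that $\sum_mma_m(0)=-\Psi(1)$ and $\sum_ma_m'(0)=-\gamma\Psi(1)$. So the numbers $b_m=a_m'(0)-\gamma ma_m(0)$ sum to zero, and
\begin{equation}\label{eq:error}
\gamma^{(n)}-\gamma=\frac{\sum_{m\le n}b_m}{\sum_{m\le n}ma_m(0)}
=\frac{\sum_{m>n}b_m}{\Psi(1)+\sum_{m>n}ma_m(0)} .
\end{equation}
Since $0\le\gamma\le\log K$, both tails are at most $(C/n)^{n/2}$ in modulus for $n\ge C$, by \eqref{eq:coeff}. Beyond a threshold depending only on $K$, the last denominator is at least $\Psi(1)/2$. Enlarging $C$ finishes the proof.
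\end{proof}

\section{Optimality among Eigenvalue Methods}\label{sec:lower}

In this section we construct matrices that recognize one long word, in a way that no short periodic word can detect. To keep them positive we use the Rudin--Shapiro signs \cite{Rudin}: there are $r_j=\pm1$ such that
\begin{equation}\label{eq:RS}
\Bigl|\sum_{j=1}^mr_je^{\imag j\xi}\Bigr|\le5\sqrt m\qquad\text{for all }m\ge1,\ \xi\in\mathbb R .
\end{equation}

\begin{thm}\label{thm:lower}
For every $K>1$ there is $c=c(K)>0$ with the following property. For all $n\ge1$ and $d>n$ there are two pairs $(M_1,M_2)$ and $(M_1',M_2')$ of $d\times d$ matrices with entries in $[1,K]$ such that
\begin{itemize}
\item[(a)] for each word $\ui$ of length at most $n$, the products $S_\ui$ and $S'_\ui$ have the same characteristic polynomial and the same positive right eigenvector;
\item[(b)] for i.i.d.\ letters with probabilities $(\frac12,\frac12)$, the two Lyapunov exponents differ by at least $(c/n)^{n/2}$.
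\end{itemize}
For each $n$ there is also some dimension in which all four matrices can be chosen invertible.
\end{thm}

\begin{proof}
Part 1. We define the matrices. Put $\xi_a=\pi(a-\frac12)/d$ for $1\le a\le d$. The vectors
\[
e_0=\bone,\qquad e_j(a)=\sigma_j\sqrt2\cos(j\xi_a)\quad(1\le j<d)
\]
form an orthonormal basis for the norm of Section \ref{sec:proj}, for any signs $\sigma_j$. Choose these so that $\sigma_j\sigma_{j+1}=r_j$. Let $E_{jk}$ be the operator that sends $e_k$ to $e_j$ and kills the other basis vectors. Its entries in the standard basis are $e_j(a)e_k(b)/d$. With $\kappa=(K-1)/(K+1)$, $\epsilon=\kappa/(13\sqrt n)$ and $s\in\{0,1\}$, set
\begin{equation}\label{eq:example}
A_1=E_{00}+\epsilon E_{10},\qquad
A_2=E_{00}+\epsilon\sum_{j=1}^{n-1}E_{j+1,j}+s\epsilon E_{0n}.
\end{equation}
By \eqref{eq:RS}, the sum
\[
\sum_{j=1}^{n-1}e_{j+1}(a)e_j(b)=\sum_{j=1}^{n-1}r_j\bigl[\cos(\xi_a+j(\xi_a+\xi_b))+\cos(\xi_a+j(\xi_a-\xi_b))\bigr]
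\]
has modulus at most $10\sqrt n$. So all the entries of $dA_1$ and $dA_2$ are within $12\epsilon\sqrt n<\kappa$ of $1$, and the matrices $dA_i/(1-\kappa)$ have entries in $(1,K)$. The two values of $s$ give our two pairs. As the rescaling is common to all four matrices, we work with the $A_i$.

\pfpart2 We prove (a). Form a weighted directed graph on $\{0,\dots,d-1\}$, with an edge $k\to j$ labelled $i$ for each term $E_{jk}$ in $A_i$. Entries of products in the basis $(e_j)$ are sums over paths. Only the edge $n\to0$ has a weight depending on $s$. Call a path an \emph{excursion} if it starts at $0$, ends with that edge, and avoids $0$ in between.

Every excursion is labelled by the word $w_*=12\cdots2$ with $n$ twos. In a sequence of period at most $n$, each letter $1$ is followed by another within $n$ steps. Hence
\begin{equation}\label{eq:hidden}
\text{no excursion is labelled by a factor of a sequence of period at most }n.
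\end{equation}
Let $\ui$ have length at most $n$, and consider paths labelled by a power of $\ui$. By \eqref{eq:hidden}, such a path cannot use the edge $n\to0$ if it starts at $0$. Nor can it do so if it is closed, since going round it twice would produce an excursion. Therefore $S_\ui^me_0$ and $\tr S_\ui^m$ are independent of $s$ for every $m$. The traces determine the characteristic polynomial, and $\lambda_\ui^{-m}S_\ui^me_0$ tends to a positive eigenvector.

\pfpart3 We prove (b). Apply a word to $e_0$, one letter at a time. A letter $1$ turns any vector with $e_0$-component $y$ into $y(e_0+\epsilon e_1)$. The following twos leave the $e_0$-component unchanged until the $n$-th of them, which produces $y(1+s\epsilon^{n+1})e_0$. Further twos have no effect. Thus
\[
\av{S_\ui\bone}=(1+s\epsilon^{n+1})^{N(\ui)},
\]
where $N(\ui)$ counts the occurrences of $w_*$ in $\ui$. The Lyapunov exponent is exactly
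\begin{equation}\label{eq:exact}
2^{-n-1}\log(1+s\epsilon^{n+1}).
\end{equation}
The two values differ by at least $\frac12(\epsilon/2)^{n+1}$. This exceeds $(c/n)^{n/2}$ for a suitable $c=c(K)$, because $n^{-1/2}\ge2^{-n/2}$.

\pfpart4 Finally we arrange invertibility. Regard words as elements of the free group on the two letters. Let $w$ be a non-empty positive word of length at most $n$, and let $v$ be a prefix of $w$, possibly empty. We claim that $w_*v^{-1}$ does not commute with $w$. Otherwise it is a power of the primitive root $w_0$ of $w$, so that $w_*=w_0^jv_0$ with $j\in\mathbb Z$ and $v_0$ a proper prefix of $w_0$. Comparing exponent sums gives $j\ge0$. Then $w_*$ has period at most $n$, which is false.

Free groups are residually finite. So there is a finite quotient $G$ in which these finitely many pairs still do not commute, and in which the prefixes of $w_*$ are distinct. No word $w^mv$ equals $w_*$ in $G$. Every factor of a sequence of period at most $n$ has this form, for some $w$ and $v$ as above.

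Take $d=|G|+1$ and identify the vertices $1,\dots,d-1$ with $G$, so that for $j\le n$ the vertex $j$ is the prefix of $w_*$ of length $j$. Add to the graph of \eqref{eq:example} every Cayley edge $g\to gi$, labelled $i$, that is not already present, with a small weight $\eta>0$. Each $A_i$ is now block triangular, with diagonal blocks $1$ and a weighted permutation matrix. So it is invertible.

The label of any excursion equals $w_*$ in $G$. Hence \eqref{eq:hidden} still holds, and (a) follows as before. By \eqref{eq:gamma}, the Lyapunov exponent is a uniform limit of continuous functions of the entries. So for small $\eta$ the rescaled entries stay in $[1,K]$ and (b) persists.
\end{proof}

By an \emph{eigenvalue method of order $n$} we mean any real-valued function of the dimension, the Markov chain, and the spectra of the products $S_\ui$ of length at most $n$, each labelled by its word. Such a method returns the same value on the two systems of Theorem \ref{thm:lower}. We obtain the following.

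\begin{cor}\label{cor:minimax}
For every $K>1$ there are $c,C>0$ such that the following holds for $n\ge C$. Over all $K$-bounded systems, the worst-case error of $\gamma^{(n)}$ is at most $(C/n)^{n/2}$. The worst-case error of every eigenvalue method of order $n$ is at least $(c/n)^{n/2}$, even over i.i.d.\ $K$-bounded systems of two invertible matrices of unrestricted dimension.
\end{cor}

Thus, for fixed $K$, the order that is necessary and sufficient to guarantee accuracy $\varepsilon$ in all dimensions is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For a fixed finite alphabet, the algorithm then examines $\varepsilon^{-o(1)}$ products.

\begin{rmk}
In a fixed dimension, positivity can be replaced by strict invariance of a cone \cite{Pollicott,WS}. The dimension-free rate does not extend to general cones. Take $\epsilon=1/5$ in \eqref{eq:example}, and write $x=x_0e_0+x'$ with $x'\perp e_0$. Since $\|A_i-E_{00}\|\le1/5$, both matrices map the Lorentz cone $\{\|x'\|\le x_0\}$ into $\{\|x'\|\le x_0/2\}$, changing $x_0$ by a factor between $1/2$ and $3/2$. The equality of spectra and formula \eqref{eq:exact} remain valid. So in dimensions $d>n$, every eigenvalue method of order $n$ has error at least $\frac14\,10^{-n-1}$ on one of these two pairs.
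\end{rmk}

\section{Chains with Countably Many States}\label{sec:count}

Theorem \ref{thm:upper} extends the algorithm to infinite state spaces. We now show that, even for $d=2$, this extension cannot have a better power of $n^{-n}$, and that $L^2$ cannot be replaced by any $L^s$ with $s<2$.

Both examples use $M_i=2^{h(i)}\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ for a function $h:I\to\{0,1\}$, so the entries lie in $[1,4]$. After dividing the matrices by $3$ we have $\gamma=\bar h\log2$, where $\bar h=\sum_iq_ih(i)$, and $\Delta_\ui=1-3^{-n}$ for words of length $n$. Hence
\begin{equation}\label{eq:product}
D(z,t)=\prod_{l\ge0}\Phi(3^{-l}z,t),\qquad
\Phi(z,t)=\exp\Bigl(-\sum_{n\ge1}\frac{Z_n(t)}nz^n\Bigr),
\end{equation}
where $Z_n(t)$ is the sum of the diagonal entries of the $n$-th power of the matrix $(p_{ij}2^{th(j)})$.

The first example is modelled on Carleman's continuous kernels whose eigenvalues are no better than square-summable \cite{Carleman18}.

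\begin{thm}\label{thm:slow}
There is a $4$-bounded system with $d=2$, countably many states and $\frac12\le p\le\frac32$, for which
\[
\limsup_{n\to\infty}\frac{\log|\gamma^{(n)}-\gamma|}{n\log n}=-\frac12 .
\]
\end{thm}

\begin{proof}
Let $I$ consist of a point of mass $1/2$, where $h=0$, and of blocks $I_r=\{\pm1\}\times\{1,\dots,2^r\}$ for $r\ge1$, where $h=1$. Give $I_r$ the mass $w_r=1/(2r(r+1))$, spread uniformly. Let $H_r$ be the $r$-th tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Define
\[
p\bigl((\sigma,a),(\sigma',b)\bigr)=1+\tfrac12\sigma\sigma'H_r(a,b)
\]
on $I_r\times I_r$, and $p=1$ elsewhere. This is a symmetric transition density with $\frac12\le p\le\frac32$.

The operator $P-\Pi$ commutes with multiplication by $h$, and kills the constants and $h$. Its non-zero eigenvalues on $I_r$ are $\pm\beta_r$, where $\beta_r=2^{-r/2-1}w_r$, each with multiplicity $2^{r-1}$. Therefore
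\[
Z_n(t)=\Bigl(\frac{1+2^t}2\Bigr)^n+2^{nt}\sum_{r\ge1}2^{r-1}\bigl(\beta_r^n+(-\beta_r)^n\bigr).
\]
By \eqref{eq:product}, $D(z,t)=V\bigl(\frac{1+2^t}2z\bigr)W(2^tz)$, with the entire functions
\[
V(z)=\prod_{l\ge0}(1-3^{-l}z),\qquad W(z)=\prod_{l\ge0}\prod_{r\ge1}(1-9^{-l}\beta_r^2z^2)^{2^{r-1}}.
\]
Since $\gamma=\frac12\log2$, the numbers $b_m$ in \eqref{eq:error} satisfy
\[
\sum_mb_mz^m=\partial_tD(z,0)-\gamma z\,\partial_zD(z,0)=\gamma zV(z)W'(z).
\]
Dividing by $1-z$ shows that the numerators $c_n=\sum_{m\le n}b_m$ are the Taylor coefficients of the non-zero entire function $\gamma zV(z/3)W'(z)$. It has a zero of multiplicity at least $2^{r-1}-1$ at $1/\beta_r=4r(r+1)2^{r/2}$. By Jensen's formula its order is at least $2$, that is, $\limsup_n\log|c_n|/(n\log n)\ge-1/2$. The denominators in \eqref{eq:error} have a non-zero limit, and Theorem \ref{thm:upper} gives the opposite inequality.
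\end{proof}

\begin{thm}\label{thm:wrong}
There is a system with $d=2$, countably many states and $p\ge\frac12$, which satisfies all the conditions of Definition \ref{defn:K} with $K=4$ except the $L^2$ bound, and has $p\in L^s(q\otimes q)$ for every $s<2$, such that for some $c>0$,
\[
\gamma^{(n)}=\gamma+\log2+O(e^{-cn^2})\qquad\text{as }n\to\infty.
\]
\end{thm}

\begin{proof}
Let $I$ consist of the periodic points of the shift $\sigma$ on $\{1,2,3,4\}^{\mathbb Z}$, together with two further points fixed by $\sigma$. Let $h=1$ exactly on the sequences that use only the symbols $1$ and $2$. Take $q_i$ proportional to $e^{-\ell(i)^2}$, where $\ell(i)$ is the least period of $i$, and set
\[
p_{ij}=\tfrac12q_j+\tfrac12\mathbf 1_{\{j=\sigma i\}}.
\]
Then $q$ is stationary, $p\ge1/2$ and $\sum_ip_{ii}=7/2$. For $s<2$ we have $\sum_iq_i^{2-s}<\infty$, so $p\in L^s$.

The diagonal entries of the $n$-step transition matrix are $(1-2^{-n})q_i+2^{-n}\mathbf 1_{\{\sigma^ni=i\}}$. The map $\sigma^n$ has $4^n+2$ fixed points, of which $2^n$ have $h=1$. Hence
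\[
Z_n(0)=1+2^{-n}+2^n,\qquad Z_n'(0)=n\bigl(\bar h+1-2^{-n}\bar h\bigr)\log2 .
\]
It follows that $\Phi(z,0)=(1-z)(1-z/2)(1-2z)$ and
\[
\partial_t\Phi(z,0)=-\Phi(z,0)\Bigl(\frac{(\bar h+1)z}{1-z}-\frac{\bar hz}{2-z}\Bigr)\log2,
\]
a polynomial vanishing at $0$. By \eqref{eq:product} and the product rule, $D(z,0)$ and $\partial_tD(z,0)$ are entire and bounded by $\exp(O(\log^2(2+|z|)))$. Their $n$-th Taylor coefficients are therefore $O(e^{-cn^2})$ for some $c>0$.

At $(z,t)=(1,0)$ only the factor $l=0$ of \eqref{eq:product} vanishes, and its zero is simple. So $\gamma^{(n)}$ converges, at the stated rate after decreasing $c$, to
\[
\frac{\partial_tD(1,0)}{\partial_zD(1,0)}=\frac{\partial_t\Phi(1,0)}{\partial_z\Phi(1,0)}=(\bar h+1)\log2=\gamma+\log 2.\qedhere
\]
\end{proof}

\section{Gaussian Mean Value Lemma}\label{sec:gauss}

This section supplies the measures used in Theorem \ref{thm:growth}. The usual mean value inequality bounds a holomorphic function on a compact set by its $L^2$ norm on a neighbourhood, with a constant exponential in the dimension \cite[Lemma 2.4]{BJ1}. For subsets of a Hilbert--Schmidt ellipsoid, a different choice of measure removes this dependence.

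\begin{lemma}\label{lm:gauss}
Let $\cV$ be a finite-dimensional complex Hilbert space with closed unit ball $B$. Let $\Gamma$ be a linear map from a finite-dimensional Hilbert space into $\cV$ with $\|\Gamma\|_\HS\le R$, and let $F$ be a non-empty subset of the image under $\Gamma$ of the closed unit ball. Then there is a positive measure $\nu$ on a compact subset of $F+B$, of mass at most $2(1+8R)^{128R^2}e^{64R^2}$, such that
\[
\sup_F|f|^2\le\int|f|^2\diff\nu
\]
for every $f$ holomorphic on an open set containing $F+B$.
\end{lemma}

\begin{proof}
If $\Gamma=0$, take the unit mass at $0$. Otherwise choose orthonormal coordinates on $\cV$ in which the image of the unit ball is $\{(s_jx_j)_j:\|x\|\le1\}$, where $s_j\ge0$ and $\sum_js_j^2\le R^2$. Let $\Sigma$ be the diagonal map with entries $\varsigma_j=\min(4s_j,1/2)$.

\pfpart1 We cover $F$ by boundedly many translates of $\Sigma B$. The set $J=\{j:s_j>1/8\}$ has at most $64R^2$ elements. Choose a maximal set $Y\subset F$ whose projections to $\C^J$ are more than $1/4$ apart. These projections lie in a ball of radius $R$, so comparing volumes gives $|Y|\le(1+8R)^{2|J|}$.

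For $y'\in F$, choose $y\in Y$ whose projection is within $1/4$ of that of $y'$. We have $y'-y=(s_j\zeta_j)_j$ with $\|\zeta\|\le2$. Put $x_j=2(y'-y)_j$ for $j\in J$ and $x_j=\zeta_j/4$ otherwise. Then $y'=y+\Sigma x$ and $\|x\|^2\le\frac14+\frac14$. Thus $F\subset Y+\Sigma B$.

\pfpart2 We bound $f$ on one translate. Let $g$ be the complex Gaussian vector in $\cV$ with density proportional to $e^{-\|g\|^2}$. The monomials $g^\alpha/\sqrt{\alpha!}$ are orthonormal, and $\sum_{|\alpha|=m}|x^\alpha|^2/\alpha!=\|x\|^{2m}/m!$. By Cauchy--Schwarz, every homogeneous polynomial $h$ of degree $m$ satisfies
\[
|h(x)|^2\le\frac1{m!}\,\mE|h(g)|^2\qquad(x\in B).
\]
Fix $y\in Y$ and expand $f(y+v)=\sum_{m\ge0}f_m(v)$ in homogeneous polynomials. The series converges uniformly on $B$. Put $u=\Sigma g/\|\Sigma g\|$, which is defined almost surely. For $x\in B$,
\begin{align*}
|f(y+\Sigma x)|^2&\le2\sum_m2^m|f_m(\Sigma x)|^2
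\le2\,\mE\sum_m\frac{(2\|\Sigma g\|^2)^m}{m!}|f_m(u)|^2\\
&\le2\,\mE\Bigl[e^{2\|\Sigma g\|^2}\sum_m|f_m(u)|^2\Bigr]
=2\,\mE\Bigl[e^{2\|\Sigma g\|^2}|f(y+u)|^2\Bigr].
\end{align*}
The last step is Parseval's identity, together with the invariance of the law of $g$ under multiplication by complex numbers of modulus one.

\pfpart3 Define $\nu$ by $\int\phi\diff\nu=2\sum_{y\in Y}\mE\bigl[e^{2\|\Sigma g\|^2}\phi(y+u)\bigr]$. It is supported on the compact set $Y+B$, and Parts 1 and 2 give the required inequality. Since $2\varsigma_j^2\le1/2$,
\[
\mE e^{2\|\Sigma g\|^2}=\prod_j(1-2\varsigma_j^2)^{-1}\le\exp\Bigl(4\sum_j\varsigma_j^2\Bigr)\le e^{64R^2},
\]
which gives the bound on the mass.
\end{proof}

\end{document}
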